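# CNN-based End-to-End Adaptive Control with Fewer Filters than States: Exponential Transients for Deterministic Adaptation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines the price of lowering the sliding-mode gain in the convolutional neural network (CNN)-based adaptive controller of Ryu and Choi. The network is assumed to have fewer first-layer filters than the plant has states, a history stack long relative to the filters, a linear input activation, and a weight radius at least the seventh power of the filter length. Three results are proven: 1) for every gain below the uncertainty bound, each deterministic adaptation law either fails to track some admissible reference or moves the weights a distance exponential in the filter length, however wide the later layers are; 2) for laws whose speed is bounded by a fixed multiple of the tracking error, the integrated error is also exponential, and for the smallest such network a search law matches the exponent up to a constant factor whenever the gain exceeds the approximation error; and 3) for those gains, an idealized randomized law has polynomial expected cost on every admissible problem fixed in advance. The lower bound holds for a known stable linear plant, even one with two states. At gains equal to or above the uncertainty bound, no network is needed.

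## I. INTRODUCTION

Adaptive controllers based on neural networks (NNs) often obtain asymptotic tracking from a sliding-mode term. If the weights enter linearly, the gain of this term only has to exceed the approximation error, and a Lyapunov function bounds the transient. The dependence of transient bounds on the model size was studied in [1]. Extensions to nonlinear parameterizations are available under monotonicity assumptions [2].

For deep NNs with all layers adapted, asymptotic tracking was proven in [3], [4] with a gain that also dominates a Taylor remainder. Ryu and Choi [5] carried this approach over to a CNN that computes the control from a stack of past measurements. Their gain condition makes the sliding-mode term large enough to reject the whole uncertainty unaided (see Remark 1). The natural improvement would be a better adaptation law that works with a smaller gain.

Convergence alone can be obtained by trying candidate controllers in turn [6], [7], so the real issue is the transient. Consistent model chasing [8] bounds it efficiently when the sets of consistent parameters are convex, and is minimax optimal for a scalar linear plant [9]. For nonconvex sets, the bound in [8] involves a packing number, which is exponential in the number of parameters. Known lower bounds do not say whether a CNN must pay this price. The bound in [10] grows with the dimension of an unknown plant, and the hardness result for proper online NN learning in [11] concerns running time.

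This letter shows that the exponential price is unavoidable for deterministic laws when the first convolutional layer (CVL) has fewer filters than the plant has states, under the size conditions of Assumption 1. The plant is fixed and known, and the law may use unlimited memory and computation. Because the filters are shared across the stack, there are always reference signals that they annihilate at every shift. Such signals can force the filters to visit exponentially many separated regions. A deterministic upper bound of the same form and a polynomial randomized upper bound complete the analysis.

Several ingredients are borrowed. Eliminating one candidate at a time is a classical adversary argument [12], and the harmonic bound for random selection comes from metrical task systems [13]. The deterministic search follows [6], [7]. The invisible signals resemble undetectable attacks [14], and the relay estimate (12) is of a kind familiar in hysteresis theory [15]. The new part is the construction that turns weight sharing into a closed-loop lower bound, even though the network sees its own past inputs.

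## II. PROBLEM FORMULATION

The following notation is used.

- $|\cdot|$ is the largest modulus of an entry, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $x_{(i)}$ is the $i$th entry of $x$.
- $\mathrm{Sgn}$ is the componentwise sign, with $\mathrm{Sgn}(0)=[-1,1]$.
- For a polynomial $v(w)=\sum_l v_lw^l$ and a sequence $\zeta$, $(v*\zeta)_k\triangleq\sum_l v_l\zeta_{k-l}$.
- $C$ and $c$ are positive constants that may change from line to line. They depend only on the *fixed data* $n,a,T_s,k_s,M,\bar\epsilon,L_f$ introduced below.

Consider the system $\dot x=f(x)+u$ with $x,u\in\mathbb R^n$, a reference $x_d$, and the error $e\triangleq x-x_d$. As in the simulations of [5], the design matrix is $A_c=-aI$ with $a>0$. Define $f_c(x)\triangleq f(x)+ax$ and the lumped term $\Lambda(t,x)\triangleq f_c(x)-\dot x_d(t)-ax_d(t)$. The controller and the error dynamics are

$$u=-\Phi(X,\hat\theta)-k_ss,\qquad \dot e=-ae+\Lambda-\Phi(X,\hat\theta)-k_ss,\qquad s\in\mathrm{Sgn}(e),\tag{1}$$

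where $k_s\ge0$. Solutions are absolutely continuous and satisfy (1) almost everywhere. The weights lie in $\Theta\triangleq\{\theta\in\mathbb R^\Xi:\|\theta\|\le\bar\theta\}$.

Row $j$ of the input matrix is $X_j(t)=(e,x,u)(t-jT_s)$ for $0\le j<n_0$, and all signals vanish at negative times. Two conventions differ from [5]. The present input in row $0$ is replaced by zero, which removes an algebraic loop. The input activation, $100\tanh(\cdot/100)$ in the simulations of [5], is taken to be the identity (see Remark 2).

The first CVL has $q$ filters of length $p\ge2$, and its output $Y$ has the rows

$$Y_j=B+\sum_{l=0}^{p-1}W_lX_{j+l},\qquad W_l\in\mathbb R^{q\times3n},\quad 0\le j\le n_0-p.$$

It is followed by $\tanh$, a second CVL, two hidden fully-connected layers (FCLs) with $\tanh$, and an affine output layer. This is the depth simulated in [5].

**Assumption 1.** The sizes satisfy $1\le q<n$, $n_0\ge16np$, and $\bar\theta\ge p^7$. The second CVL has at least $q$ filters, of length at most $p$. The hidden FCLs have at least $4q+1$ and $3$ nodes, respectively.

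Suppose that $|\Lambda|\le M$, $|x_d|\le1$, and $\|e(0)\|\le1$. Since $\|\Phi\|\le\bar\theta\sqrt\Xi$, every solution of (1) has bounded $\dot e$ and satisfies

$$\|e\|\le\bar e\triangleq1+(\sqrt nM+\bar\theta\sqrt\Xi)/a,\qquad |X|\le\bar X\triangleq\bar e+1+\bar\theta\sqrt\Xi+k_s.$$

Multiplying the norms of the layers shows that $\Phi$ is Lipschitz in $Y$ with constant $G\triangleq\sqrt p\,\bar\theta^4$, whatever the widths are. On $|X|\le\bar X$, it is Lipschitz in $\theta\in\Theta$ with a constant $L_\theta\le(\bar\theta\Xi)^C$, since $n_0\le2\Xi$.

A matrix $X$ with rows $(e_j,x_j,u_j)$ is *compatible at time $t$* if $|X|\le\bar X$ and $x_j-e_j=x_d(t-jT_s)$ for all $j$.

**Definition 1.** Let $M,\bar\epsilon,L_f>0$. A problem $(f,x_d,e(0))$ is *admissible* if the following hold.

- $f$ and $x_d$ are smooth, and $f_c$ is $L_f$-Lipschitz.
- $|x_d|\le1$, $\|e(0)\|\le1$, and $|\Lambda|\le M$ everywhere.
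- Some $\theta^*\in\Theta$ satisfies $|\Lambda(t,x_0)-\Phi(X,\theta^*)|\le\bar\epsilon$ for all $t\ge0$ and all $X$ compatible at $t$.

The last condition is the ideal-weight hypothesis of [5].

A *deterministic law* assigns weights $\hat\theta(t)\in\Theta$ and a solution of (1) to each admissible problem, subject only to causality. That is, if two problems have the same $f$ and $e(0)$ and their references agree on $[0,t]$, then their closed-loop signals agree on $[0,t]$. The law is *error-driven with rate $\gamma$* if $\hat\theta$ is absolutely continuous and $\|\dot{\hat\theta}\|\le\gamma\|e\|$. The law of [5] has this form.

The transient is measured by

$$J_e\triangleq\int_0^\infty\|e\|\,dt,\qquad J_\theta\triangleq\text{total variation of }\hat\theta\text{ on }[0,\infty).$$

By Barbalat's lemma, $J_e<\infty$ implies $e\to0$. If $k_s\ge M$, the choice $\hat\theta\equiv0$ gives $\|e(t)\|\le\exp(-at)$ and $J_e\le1/a$. The goal is to find what can be achieved when $k_s<M$.

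## III. REFERENCE DESIGN

This section constructs the references used in the lower bound. Let $k_s<M$ and $\eta\triangleq\min\{\bar\epsilon,M-k_s\}/10$. Constants $\kappa>0$ and $\nu,\alpha,\lambda\in(0,1/2)$, which depend only on the fixed data, are selected in Appendix B. Set

$$P\triangleq8(2q+1)p,\qquad Q\triangleq\lceil\bar\theta^{1/30}\rceil,\qquad\delta\triangleq\frac{\lambda}{3(pQ)^2}.$$

Note that $P+2p\le n_0$. The plant is $f(x)=-ax$ with $e(0)=0$, so $\Lambda=-\dot x_d-ax_d$. The references have the form $x_d=(y,z,0)$ with $y\in\mathbb R^q$ and $z\in\mathbb R$.

### A. Signals Invisible to the Convolutional Layer

Given $\theta\in\Theta$, let $A_l\in\mathbb R^{q\times q}$ and $b_l\in\mathbb R^q$ be the blocks of $W_l$ that multiply $(x_{(1)},\dots,x_{(q)})$ and $x_{(q+1)}$, respectively. Put $A(w)=\sum_lA_lw^l$ and $b(w)=\sum_lb_lw^l$, and define

$$v=(v_y,v_z)\triangleq(-\mathrm{adj}(A)\,b,\ \det A).$$

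Then $Av_y+bv_z=0$ and $\deg v\le q(p-1)$. Up to sign, the entries of $v$ are the $q\times q$ minors of $[A\ b]$. Hence, on the unit circle,

$$|v|\le\bar v\triangleq q!\,(\sqrt p\,\bar\theta)^q,\qquad|v-v'|\le q\bar v\,\|\theta-\theta'\|,\tag{2}$$

where $v'$ corresponds to $\theta'\in\Theta$.

Call $\theta$ *regular* if the least singular value of $A_0$ is at least $\sigma\triangleq\eta/(2\sqrt q\,G)$. For regular $\theta$, define

$$\mathcal K_\theta\triangleq\{w:\ w^P=1,\ w\ne1,\ |v_z(w)|\ge\underline v\},\qquad\underline v\triangleq\bar v\,(\sigma^q/\bar v)^8.$$

**Lemma 1.** There is an integer $L\ge n_0$ such that every regular $\theta$ has a sequence $d^\theta$ in $\mathbb R^{q+1}$, supported in $[-L,L]$, with $|d^\theta_k|\le\lambda$, $[A\ b]*d^\theta=0$, and

$$d^\theta_k=\frac\lambda{2P}\sum_{w\in\mathcal K_\theta}\frac{v(w)}{|v(w)|}\,w^{-k},\qquad-n_0\le k\le0.\tag{3}$$

*Proof.* Let $\zeta_k=\frac{\lambda}{2P}\sum_{w\in\mathcal K_\theta}w^{-k}/|v(w)|$. This sequence is real because $\mathcal K_\theta$ is closed under conjugation, and $|\zeta_k|\le\lambda/(2\underline v)$. For every $k$, $(v*\zeta)_k$ equals the right side of (3), whose modulus is at most $\lambda/2$.

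Fix a finitely supported sequence $\varphi_k\in[0,1]$ that equals $1$ on $[-n_0-qp,0]$ and has increments of modulus at most $\underline v/(q^2p^2\bar v)$. It does not depend on $\theta$. Put $d^\theta=v*(\varphi\zeta)$. The support property, the kernel property, and (3) follow at once. Finally,

$$d^\theta_k=\varphi_k(v*\zeta)_k+\sum_lv_l(\varphi_{k-l}-\varphi_k)\zeta_{k-l}.$$

Here $0\le l<qp$, and $|v_l|\le\bar v$ by Cauchy's estimate. Thus each of the two terms has modulus at most $\lambda/2$. ∎

### B. Candidate Ideal Networks

Let $\mathcal H$ be the set of polynomials $H(w)=\sum_{l=1}^{p-1}H_lw^l$ with $H_l\in\frac{\lambda}{pQ}\{0,\dots,Q-1\}^q$. It has $Q^{q(p-1)}$ elements. The weights *aligned* with $H$ form the set

$$\Theta_H\triangleq\{\theta\text{ regular}:\ |v_y(w)-H(w)v_z(w)|\le\delta|v(w)|\ \text{ for all }w\in\mathcal K_\theta\}.$$

**Lemma 2.** If $H\ne H'$, $\theta\in\Theta_H$, and $\theta'\in\Theta_{H'}$, then $\|\theta-\theta'\|\ge\bar\theta^{-C}$.

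The proof is given in Appendix A.

Each $H$ defines a network as follows. Let $h(r)\triangleq\tanh(1+r)$ and $S(r)\triangleq(1+\tanh\kappa r)/2$. Define a residual and its energy by

$$r(t)\triangleq\frac1\alpha\Big[y(t)-\sum_{l=1}^{p-1}H_lz(t-lT_s)\Big],\qquad E(t)\triangleq\sum_{j=1}^P\sum_{i=1}^q\big[h(0)-h(r_{(i)}(t-jT_s))\big].\tag{4}$$

Let $\hat m\triangleq S(\kappa_1(E/E_0-1))$, where $S(-\kappa_1)=\lambda$ and $E_0=c\delta^2/P$ is specified in Appendix B. For $j\in\{1,3\}$, put

$$N_j(r)\triangleq\sum_{i=1}^q\big[S(h(r_{(i)})-h(j))+S(h(-j)-h(r_{(i)}))\big],$$

and for $m\in[0,1]$ put

$$\mathcal L(r,m)\triangleq(M-2\eta)\Big[S(N_1-\tfrac12)-2S(N_3-\tfrac12)-2S\big(N_1-\tfrac12-2q(1-m)\big)\Big].\tag{5}$$

Thus $N_j$ detects whether $|r|$ exceeds $j$, and $\hat m$ detects whether the recent residual was nonzero.

There are weights $\theta_H$ such that, for every compatible $X$,

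$$\Phi(X,\theta_H)=\mathcal L(r(t),\hat m(t))\,\mathbf i,\tag{6}$$

where $\mathbf i$ is the $(q+1)$th unit vector. The first CVL forms $Y_j=\mathbf 1+r(t-jT_s)$ from the differences $x_j-e_j$. The second CVL copies rows $0,\dots,P$ of $\tanh Y$. The first hidden FCL computes $\hat m$ and the $4q$ summands of $N_1$ and $N_3$. The second computes the three terms of (5). All unused weights are zero.

### C. Test References

A *test* is a triple $(d,g,m)$, with $g\in\mathbb R^q$, of one of three types:

- Type I: $d=0$, $|g|=2$, $m=0$.
- Type II: $d=0$, $|g|=4$, $m=0$.
- Type III: $d=d^\theta$ for a regular $\theta$, $|g|=2$, $m=1$.

Tests of types I and II *fit* every $H$. A test of type III fits $H$ if $\theta\notin\Theta_H$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-T_s/2,T_s/2)$ and equals $1$ on $[-T_s/4,T_s/4]$. A test lasts $(2L+1)T_s$. Write its local time as $kT_s+\tau$, with $|k|\le L$ and $|\tau|\le T_s/2$. Its reference is

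$$(y,z)=\exp(-a\tau)\chi(\tau)d_k+1_{\{k=0\}}\Big(\alpha\chi(\tau/\nu)g,\ -\chi(\tau)\int_0^\tau\ell\Big),\tag{7}$$

where $\ell(\tau)\triangleq\mathcal L(\chi(\tau/\nu)g,m)$.

Let $I_k$ denote the part of slot $k$ with $|\tau|\le T_s/4$. On $I_k$, the first term of (7) is a free response of the plant. Therefore,

$$\Lambda=0\quad\text{on }I_k\text{ for }k\ne0.\tag{8}$$

This will keep $d$ from reaching the network through the stacked inputs.

**Lemma 3.** Let $p$ be sufficiently large in terms of the fixed data. Any concatenation of tests that fit the same $H$, continued by zero if it is finite, gives an admissible problem with $\theta^*=\theta_H$. Moreover, $|\ell|\le M$, and for $k=0$ and $|\tau|\le\nu T_s/4$,

$$\Lambda_{(q+1)}\ge M-3\eta\ \ \text{(type I)},\qquad\Lambda_{(q+1)}\le-M+3\eta\ \ \text{(types II, III)}.\tag{9}$$

The proof is given in Appendix B.

## IV. WEIGHT ADAPTATION LAWS

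This section defines the two laws used for the upper bounds. Neither is given $f$. Let $k_s>\bar\epsilon$ and $\mu\triangleq(k_s-\bar\epsilon)/4$. Choose a $(\mu/L_\theta)$-net $\mathcal N\subset\Theta$ of cardinality

$$N\le(1+2\bar\theta L_\theta/\mu)^\Xi\le(\bar\theta\Xi)^{C\Xi}.$$

### A. Deterministic Search

A *trial* of $\theta\in\mathcal N$ moves $\hat\theta$ straight to $\theta$ at speed $\gamma\|e\|$. It then holds $\hat\theta=\theta$, and it *expires* when the integral of $\|e\|$ over the hold reaches $\bar e^2/\mu$. The deterministic search tries the points of $\mathcal N$ in a fixed order, advancing at each expiry.

### B. Randomized Search

The randomized search holds its weights until $t=1$. It records the pair $(x(t),f_c(x(t)))$ at $t=1$, and again whenever the distance from $x(t)$ to the recorded states reaches $\mu/L_f$. This is causal, since $f(x(t))$ is the left derivative of $x(t)-\int_0^tu$.

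A point $\theta\in\mathcal N$ is *valid at time $t$* if

$$|f_c(\bar x)-\dot x_d(t')-ax_d(t')-\Phi(X,\theta)|\le\bar\epsilon+2\mu\tag{10}$$

for all $t'\in[0,t]$, all $X$ compatible at $t'$, and all recorded $\bar x$ with $\|\bar x-x_0\|\le\mu/L_f$. At each record and each expiry, the law abandons its current trial and starts a trial of a uniformly drawn valid point.

Both laws are error-driven with rate $\gamma$. Between switches, and on intervals of length at most $T_s$, the closed loop is a Lipschitz perturbation of a maximal monotone differential inclusion. It therefore has a unique solution [16].

## V. TRANSIENT ANALYSIS

The first step shows that, whatever the current weights are, one of two tests produces a definite tracking error or weight movement. Suppose that a test is to start at $t_0$, and let $\theta=\hat\theta(t_0)$. Define the *pair of tests for $\theta$* as follows.

- If $\theta$ is regular, take $(0,g,0)$ and $(d^\theta,g,1)$ with any $|g|=2$.
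- Otherwise, there is $g$ with $|g|=2$ and $\|A_0g\|\le\eta/G$. Take $(0,g,0)$ and $(0,2g,0)$.

**Lemma 4.** In the setting of Section III, there is $\omega_0>0$, independent of the deterministic law and of the past, such that at least one test of the pair gives

$$\sup\ \max\{\|e(t)\|,\|\hat\theta(t)-\theta\|\}\ge\omega_0,$$

where the supremum is over the duration of the test.

*Proof.* Run both tests from the same past. Let $\omega$ be the larger of the two suprema, and let $\mathrm D$ denote a signal of the first run minus that of the second. The symbol $K$ denotes constants that depend only on the fixed data, the architecture, and $\bar\theta$.

Let $Z(t)$ be the change in $Y$, at the weights $\theta$, caused by adding the stacked samples of $\mathrm Dx_d$ to the $x$-columns. Replacing the weights of each run by $\theta$ changes $\Phi$ by at most $L_\theta\omega$. Also, $\mathrm Dx=\mathrm Dx_d+\mathrm De$ and $\|\mathrm De\|\le2\omega$. Hence,

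$$\|\mathrm D\Phi(t)\|\le G\|Z(t)\|+K\omega+K\sum_{j=1}^{n_0-1}\|\mathrm Du(t-jT_s)\|.\tag{11}$$

Consider $I_k$ with $-L\le k<0$. There $Z=0$ by Lemma 1, and $\mathrm D\Lambda=0$ by (8). For each $i$, almost everywhere on $I_k$,

$$k_s|\mathrm Ds_{(i)}|\le|\mathrm D\Phi_{(i)}|-\frac d{dt}|\mathrm De_{(i)}|.\tag{12}$$

Where $\mathrm De_{(i)}\ne0$, this follows from (1), because monotonicity of $\mathrm{Sgn}$ gives $\mathrm Ds_{(i)}\,\mathrm{sgn}(\mathrm De_{(i)})=|\mathrm Ds_{(i)}|$. Almost everywhere on the set where $\mathrm De_{(i)}=0$, the derivatives of $\mathrm De_{(i)}$ and $|\mathrm De_{(i)}|$ vanish, and (1) gives equality in (12).

Integrate (12), and use $\mathrm Du=-\mathrm D\Phi-k_s\mathrm Ds$ together with (11). Since $\mathrm Du=0$ before the test,

$$\int_{I_k}\|\mathrm Du\|\le K\omega+K\sum_{j=-L}^{k-1}\int_{I_j}\|\mathrm Du\|.$$

Induction over these $L$ slots yields

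$$\int_{I_k}\|\mathrm Du\|\le K\omega,\qquad-L\le k<0.\tag{13}$$

Now let $k=0$ and $|\tau|\le\tau_0\triangleq\min\{\nu T_s/4,\ \eta/(2MG\bar\theta)\}$. The first term of (7) is still annihilated, and the second enters only the current sample. Thus only row $0$ of $Z$ can be nonzero, and it equals $\alpha A_0\mathrm Dg-b_0\int_0^\tau\mathrm D\ell$. For either kind of pair, this gives $G\|Z\|\le2\eta$.

Integrate component $q+1$ of the difference of the error dynamics over $[-\tau_0,\tau_0]$. By (9), (11), and (13),

$$4\omega\ge2\tau_0(2M-6\eta-2k_s-2\eta)-K\omega\ge24\tau_0\eta-K\omega.$$

Hence $\omega\ge\omega_0\triangleq24\tau_0\eta/(K+4)$. ∎

The constant $\omega_0$ may be extremely small, since the stacked inputs make the network recurrent. Only its positivity is used. The size of the lower bound comes from Lemma 2.

**Theorem 1.** Let Assumption 1 hold, and let $0\le k_s<M$ and $\bar\epsilon>0$. There is $p_0$, depending only on the fixed data, such that the following holds for $p\ge p_0$. For every deterministic law, there is an admissible problem with $f(x)=-ax$ and $e(0)=0$ on which

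$$e(t)\not\to0\qquad\text{or}\qquad J_\theta\ge\bar\theta^{\,qp/40}.$$

If the law is error-driven with rate $\gamma$, then $J_e\ge\bar\theta^{\,qp/40}/\gamma$ on this problem.

*Proof.* Build the reference one test at a time, keeping a list that initially equals $\mathcal H$. At each starting time $t_0$, do the following with $\theta=\hat\theta(t_0)$.

1. If $\theta\in\Theta_H$ for a listed $H$, delete that $H$. By Lemma 2, there is at most one.
2. If the list is empty, stop and set $x_d=0$ from then on.
3. Otherwise, append a test of the pair for $\theta$ that satisfies the conclusion of Lemma 4.

Each appended test fits every $H$ that is still listed. By causality, later tests do not alter the response to earlier ones. The procedure therefore defines a single reference.

Suppose that the procedure never stops. Then some $H$ is never deleted, and the problem is admissible by Lemma 3. The conclusion of Lemma 4 holds on infinitely many consecutive tests. If $e\to0$, the weights have variation at least $\omega_0$ in all but finitely many of them, so $J_\theta=\infty$.

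Suppose that it stops. Then all tests fit the last deleted $H$, and the problem is again admissible. The weights have visited every set $\Theta_H$. By Lemma 2, for sufficiently large $p$,

$$J_\theta\ge(Q^{q(p-1)}-1)\,\bar\theta^{-C}\ge\tfrac12\bar\theta^{\,q(p-1)/30-C}\ge\bar\theta^{\,qp/40}.$$

Finally, an error-driven law has $J_\theta\le\gamma J_e$, while $e\not\to0$ implies $J_e=\infty$. ∎

**Theorem 2.** Let Assumption 1 hold, and let $k_s>\bar\epsilon$ and $\gamma>0$. Both laws of Section IV give $e\to0$ on every admissible problem. The deterministic search satisfies

$$J_e+J_\theta\le(1+\gamma^{-1})(\bar\theta\Xi)^{C\Xi}.$$

On every admissible problem fixed independently of the draws, the randomized search satisfies

$$\mathbb E[J_e+J_\theta]\le(1+\gamma^{-1})(\bar\theta\Xi)^{C}.$$

*Proof.* A trial, finished or not, contributes at most $2\bar\theta/\gamma+\bar e^2/\mu$ to $J_e$ and at most $2\bar\theta$ to $J_\theta$. The interval $[0,1]$ contributes at most $\bar e$ to $J_e$. It therefore suffices to count trials.

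Let $V=\frac12e^\top e$. If $|\Lambda-\Phi(X,\theta)|\le k_s-\mu$ throughout a hold, then (1) gives $\dot V\le-\mu\|e\|$. The integral of $\|e\|$ over that hold is at most $\bar e^2/(2\mu)$, so the trial cannot expire. The net point nearest to $\theta^*$ always meets this condition. Hence the deterministic search makes at most $N$ trials.

For the randomized search, the recorded states are $(\mu/L_f)$-separated and lie in $[-\bar X,\bar X]^n$. There are thus at most $(\bar\theta\Xi)^C$ records. The net point nearest to $\theta^*$ is always valid, so a draw is always possible. The state stays within $\mu/L_f$ of a record. By (10), a point that is still valid has therefore had mismatch at most $\bar\epsilon+3\mu=k_s-\mu$ throughout its hold. Consequently, a point is invalid when its trial expires. This gives at most $N$ trials per record, whatever the draws are.

Condition on the past at a record time. With the current records held fixed, the valid sets decrease in $t$ and do not depend on later draws, because (10) ranges over all compatible matrices. Order $\mathcal N$ so that each of these sets is an initial segment.

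A draw from a segment of length $i$ has a uniformly distributed rank $j$. If its trial expires before the next record, the next segment has length at most $j-1$. Let $\mathsf h_i=\sum_{j=1}^i1/j$. The identity $\mathsf h_i=1+\frac1i\sum_{j=0}^{i-1}\mathsf h_j$ and induction bound the expected number of trials per record by $\mathsf h_N\le1+\ln N$. This proves the bound in expectation.

Under both laws $J_e$ is finite, so $e\to0$. ∎

**Remark 1.** The gain condition of [5] is $k_s\ge\beta_1\beta_2^2+\bar\Delta$, where $\beta_2=\{\Phi'_M(\|A_c^{-1}\|+1)+\beta_1\bar\theta\}/(2\beta_1)$. Here $\Phi'_M$ bounds the weight Jacobian on $\Theta$, and $\bar\Delta$ covers the approximation error and the Taylor remainder. The arithmetic–geometric mean inequality and $\Phi(X,0)=0$ give $\beta_1\beta_2^2\ge\Phi'_M\bar\theta\ge\|\Phi(X,\theta^*)\|$. The condition thus implies $k_s\ge\sup|\Lambda|$. Under Assumption 1, Theorem 1 shows that no deterministic redesign of the law can go below the uncertainty bound while keeping $J_e+J_\theta$ polynomial.

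**Remark 2.** Theorem 1 persists, with a slightly different plant, for the input activation $\psi(\cdot)=\tanh(\alpha_2\,\cdot)/\alpha_2$ when $\alpha_2$ is small enough for the given network. Replace $x_d$ by $\psi^{-1}(x_d)$. Take $f_{(i)}=-a\psi(x_{(i)})/\psi'(x_{(i)})$ on $[-1,1]$, joined smoothly to $-ax_{(i)}$ outside $[-2,2]$. The estimates of Appendix B have slack, so admissibility survives as $\alpha_2\to0$. The kernel property remains exact, and (8) becomes $|\Lambda|\le C\|e\|$. This only adds terms of size $K\omega$ to the proof of Lemma 4, whose last inequality also has slack.

## VI. COMPARISONS

Consider the smallest network allowed by Assumption 1, for which $p\le\Xi\le Cp$. Table I lists the best guarantees over admissible problems for error-driven laws with $\gamma=1$ and large $p$.

**TABLE I. Best achievable integrated tracking error**

| Gain | Deterministic laws, $J_e$ | Randomized laws, $\mathbb E J_e$ |
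|---|---|---|
| $k_s\ge M$ | at most $1/a$ | at most $1/a$ |
| $\bar\epsilon<k_s<M$ | between $\bar\theta^{c\Xi}$ and $\bar\theta^{C\Xi}$ | at most $(\bar\theta\Xi)^C$ |

### A. Effects of Design Parameters

- *Gain $k_s$:* The threshold $M$ is exact. Any fixed reduction below it, however small, makes the deterministic cost exponential in $p$.
- *Rate $\gamma$:* A polynomial bound on $J_e$ requires an exponentially large rate. The bound on $J_\theta$ holds at every rate.
- *Widths:* Theorem 1 is uniform in the widths of the layers after the first. Enlarging them does not lower the bound.
- *Stacking time $T_s$:* It affects $p_0$, but not the exponent $qp/40$.

### B. CNN vs. Linear Parameterization

For $\Phi=\Psi(X)\theta$, the classical law $\dot{\hat\theta}=\mathrm{proj}[\Psi^\top e]$ and the function $V=\frac12\|e\|^2+\frac12\|\theta^*-\hat\theta\|^2$ give $\dot V\le-(k_s-\bar\epsilon)\|e\|$. Hence $J_e\le(1+4\bar\theta^2)/(2(k_s-\bar\epsilon))$ whenever $k_s>\bar\epsilon$.

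No comparable certificate exists in the setting of Theorem 1. Suppose that a deterministic error-driven law has a functional $V\ge0$ with $\dot V\le-\mu_0\|e\|$ on all admissible problems. Then $V(0)\ge\mu_0\bar\theta^{qp/40}/\gamma$ on one of them.

## VII. CONCLUSION AND FUTURE WORK

For CNN-based end-to-end controllers satisfying Assumption 1, this letter established 1) an exponential lower bound for all deterministic laws at every gain below the uncertainty bound, 2) an upper bound at every gain above the approximation error, with an exponent of matching order for the smallest network, and 3) an exponential separation between deterministic and randomized adaptation.

The lower bound is asymptotic in the filter length, and its references are long and depend on the law. It does not cover the small network simulated in [5], which has $q=n=2$. The randomized search uses exact derivatives and exponential computation. Open problems include the case $q\ge n$ and a computationally efficient randomized law.

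## APPENDIX

### A. Proof of Lemma 2

Let $F$ be a polynomial of degree at most $D$ with $|F|\le\bar F$ on the unit circle. Suppose that its lowest nonzero coefficient has modulus at least $\underline F>0$. For $j\ge2$, at most $P/j+2D$ of the $P$th roots of unity satisfy

$$|F(w)|<\bar F\,(\underline F/\bar F)^j.\tag{14}$$

Indeed, Jensen's formula bounds the mean of the nonnegative function $\ln(\bar F/|F|)$ on the circle by $\ln(\bar F/\underline F)$. By Markov's inequality, the set (14) has normalized length at most $1/j$. It consists of at most $2D$ open arcs, since $|F|^2$ is a trigonometric polynomial of degree at most $D$. An arc of normalized length $\xi$ contains at most $\xi P+1$ roots of unity, which proves the count.

Apply this count to $v_z$ and $v'_z$ with $(\underline F,\bar F,j)=(\sigma^q,\bar v,8)$. This is allowed because $|v_z(0)|=|\det A_0|\ge\sigma^q$ for regular weights. Apply it also to a nonzero component of $H-H'$ with $(\underline F,\bar F,j)=(\lambda/(pQ),\lambda,2)$. The total number of excluded roots is at most

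$$\tfrac34P+2(2q+1)(p-1)<P-1.$$

Hence some $w\in\mathcal K_\theta\cap\mathcal K_{\theta'}$ has $|H(w)-H'(w)|\ge3\delta$.

At this $w$, alignment and $|H|\le\lambda$ give $|v_y|\le(\lambda+\delta)|v|<|v|$. Thus $|v|=|v_z|$ and $|v_y/v_z-H|\le\delta$. The same holds for $v'$ and $H'$. By (2),

$$\delta\le\Big|\frac{v_y}{v_z}-\frac{v'_y}{v'_z}\Big|\le\frac{2\bar v\,|v-v'|}{\underline v^2}\le\frac{2q\bar v^2}{\underline v^2}\,\|\theta-\theta'\|.$$

Since $p,Q\le\bar\theta$, each of $\bar v$, $1/\underline v$, and $1/\delta$ is at most $\bar\theta^C$. ∎

### B. Proof of Lemma 3

The constants are selected in the order $\varepsilon,\kappa,\nu,\alpha,\lambda$, where $0<\varepsilon\le\eta/2$ is auxiliary. In (16) and (17), $C_0$ depends on the fixed data and $\chi$, but on none of these five constants.

*1) Values of $\mathcal L$.* Monotonicity gives $0\le N_3\le N_1\le2q$. As $\kappa\to\infty$, $N_j\to0$ uniformly on $|r|\le j-1$, and $N_j\ge1-o(1)$ uniformly on $|r|\ge j+1$. Put $\phi_j=S(N_j-\frac12)$, so that $0\le\phi_3\le\phi_1\le1$.

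For $m=0$, the bracket in (5) is $\phi_1-2\phi_3+o(1)$, and $|\phi_1-2\phi_3|\le1$. For $m=1$ and $|r|\le2$, it is $-\phi_1+o(1)$. At $r=0$, all three terms tend to zero uniformly in $m$. Therefore $\kappa$ can be chosen so that, for every test,

$$|\ell|\le M-2\eta+\varepsilon,\qquad|\mathcal L(g,m)\mp(M-2\eta)|\le\varepsilon,\qquad\sup_{m'\in[0,1]}|\mathcal L(0,m')|\le\varepsilon.\tag{15}$$

The upper sign applies to type I, and the lower sign to types II and III.

*2) The lumped term.* By (15), $|\ell|\le\varepsilon$ for $|\tau|\ge\nu T_s/2$. Thus $|\chi\ell-\ell|\le\varepsilon$ and $|\int_0^\tau\ell|\le(M\nu+\varepsilon)T_s$. Differentiating (7) gives

$$|x_d|+|\Lambda-1_{\{k=0\}}\ell\,\mathbf i|\le C_0(\varepsilon+\nu+\alpha/\nu+\lambda).\tag{16}$$

Choose the constants so that the right side is at most $\min\{\eta,1\}/2$. Then $|x_d|\le1/2$, $|\Lambda|\le M-\eta$, and (9) holds. The reference is smooth because it vanishes near the slot boundaries. Times after the last test are treated as slots with $k\ne0$ and $d_k=0$.

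*3) The residual and its energy.* Since $\sum_l|H_l|\le\lambda$ and $|z|\le1$,

$$|r-1_{\{k=0\}}\chi(\tau/\nu)g|\le C_0\lambda/\alpha\tag{17}$$

at all times. Take $\lambda$ small enough that the right side is at most $1/2$.

Let $t\in I_0$. For types I and II, all samples entering $E(t)$ vanish, so $E=0$. For type III, (3) and (4) give, for $1\le j\le P$,

$$r(t-jT_s)=\frac{\lambda\exp(-a\tau)}{2\alpha P}\sum_{w\in\mathcal K_\theta}\frac{v_y(w)-H(w)v_z(w)}{|v(w)|}\,w^j.$$

These $P$ vectors sum to zero, because $1\notin\mathcal K_\theta$. Since the test fits $H$, one fraction in the sum has modulus greater than $\delta$. Parseval's identity then gives $\sum_j\|r(t-jT_s)\|^2\ge c\delta^2/P$.

The function $h$ is strongly concave on $[-\frac12,\frac12]$, so $h(0)-h(\xi)\ge-h'(0)\xi+c\xi^2$ there. The linear terms cancel in $E$, which leaves $E\ge c\delta^2/P$. Define $2E_0$ to be this lower bound. Then, for all three types,

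$$|\hat m-m|\le\lambda\quad\text{on }I_0.\tag{18}$$

*4) Approximation.* The Lipschitz constant of $\mathcal L$ does not depend on $\lambda$. If $k=0$ and $|\tau|\le\nu T_s/2$, then (17) and (18) give $|\mathcal L(r,\hat m)-\ell|\le\varepsilon$ for small $\lambda$. At all other times, (15) and (17) give $|\mathcal L(r,\hat m)|\le2\varepsilon$ and $|1_{\{k=0\}}\ell|\le\varepsilon$. With $\varepsilon\le\eta/6$, (6) and (16) yield

$$|\Lambda-\Phi(X,\theta_H)|\le\eta<\bar\epsilon$$

for every compatible $X$.

*5) Weight bound.* The node computing $\hat m$ has $qP$ weights of modulus at most $C/E_0$ and a bias of modulus at most $CP/E_0$. All other weights together have norm at most $C$. Since $p\le\bar\theta^{1/7}$ and $Q\le2\bar\theta^{1/30}$,

$$\|\theta_H\|\le CP^2/\delta^2\le Cp^6Q^4\le C\bar\theta^{104/105}.$$

This is at most $\bar\theta$ when $p$, and hence $\bar\theta$, is sufficiently large. ∎
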